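# The Size of Finite Parameter Sets for Convex Gaussian Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimax problems are usually solved numerically on finite subsets of the parameter space. We determine how large such a subset must be when a linear function of a parameter in a compact convex set is estimated, under squared error, from linear observations in standard Gaussian noise. Let $D$ be the minimax risk for estimating the mean of the observation. In every dimension, some subset of $J$ points carries the fraction $1-\epsilon$ of the minimax risk, where
$$\log J\le \tfrac D2\log\tfrac1\epsilon+O\Big((1+\sqrt D)\log\tfrac{3+\sqrt D}{\epsilon}\Big).$$
The leading term cannot be improved in general. Exponential size can be necessary even for a single linear functional, although a line segment is then known to carry 80 percent of the risk. There is a small absolute constant $c>0$ such that, for some problems with $n$ observations, every subset of at most $e^{cn}$ points loses the fraction $c$. Moreover, computing the minimax risk of a linear functional to relative error $c$ requires, in the worst case, exponentially many calls to a linear optimization oracle for the parameter space.

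## I. Introduction

A minimax rule can rarely be written in closed form, and the usual numerical remedy is to replace the parameter space by a finite subset. Nelson [2] and Kempthorne [3] proposed iterations for finding least favorable distributions. Chang and Davisson [1] gave two algorithms that move from one finite parameter set to another. Methods based on online learning appear in [4], [5].

The cost of working with a finite set is governed by its size $J$. In [1], this size is tied to the *Bayesian transitivity property*, which asks that a rule that is Bayes on one set also be Bayes on another. It is estimated there by counting the moments of a polynomial approximation to the model. Such counts grow with the dimension, and they leave a basic question open. How many parameters are needed to carry the minimax risk to an assigned accuracy?

Several partial answers are known. If only finitely many rules are allowed, a number of points logarithmic in the number of rules suffices [5]. The analogous question for the capacity of the scalar Gaussian channel is treated in [6]. For estimating a Gaussian mean in a bounded convex set, local packings determine the minimax risk up to a constant factor [7], [8]. For a linear functional, Donoho [10], following Ibragimov and Khas'minskii [9], showed that the minimax risk among affine rules equals that of a hardest line segment. Consequently a segment carries at least $4/5$ of the minimax risk, and a convex program gives the risk within the factor $5/4$. In the limit of infinite noise, the problem becomes that of the smallest enclosing ball, where about $1/\epsilon$ points suffice in any dimension [11].

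We answer the question for convex Gaussian problems with squared error. There are two main results.

The first says that the size is controlled by one number $D$, the minimax risk for the mean of the observation. The ambient dimension plays no role. To leading order in the exponent as $D\to\infty$, the worst-case size is exactly $\epsilon^{-D/2}$, as it is for a large ball in $D$ dimensions. This is an existence result. It does not assert that the algorithms of [1] find such a set.

The second says that the hardest-segment principle has no extension to arbitrary accuracy. One might expect subproblems of slowly growing dimension to close the gap left by a segment. We construct problems with one linear functional in which a fixed part of the gap persists until the subproblem has dimension proportional to $n$ and exponentially many points. The same construction shows that no algorithm can close the gap with subexponentially many linear optimizations over the parameter space. The constant in these statements is very small and has not been optimized.

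Section II gives the upper bound and its converse. Section III treats linear functionals. Section IV draws consequences for Bayesian transitivity and gives two examples. A calculation for a two-point problem is left to the Appendix.

## II. A Procedure for Reducing a Prior to a Finite Parameter Set

The following definitions and assumptions are used throughout.

1) The parameter space $\Theta$ is a nonempty compact convex subset of $\mathbb R^N$. The observation is $X=K\theta+Z$, where $K$ is a known $n\times N$ matrix and $Z$ is standard normal in $\mathbb R^n$.

2) The loss is $\|\Lambda\theta-a\|^2$ for a known matrix $\Lambda$. The Bayes risk of a prior $\tau$ is $r(\tau)$, and the minimax risk over all rules is $V$.

3) $V_J$ is the supremum of $r(\tau)$ over priors with at most $J$ atoms. For $0<\epsilon<1$, $J(\epsilon)$ is the least $J$ with $V_J\ge(1-\epsilon)V$.

4) $D$ is the minimax risk of the same problem with $\Lambda$ replaced by $K$.

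Logarithms are natural. The letters $c,C$, with or without subscripts, denote positive absolute constants. Unsubscripted constants may change from line to line. Three comments are in order.

a) By the minimax theorem [12], a minimax rule and a least favorable prior exist, and $V=\max_\tau r(\tau)$. Likewise, $V_J$ is the supremum of the minimax risks of subsets with at most $J$ points.

b) $D$ is at most the dimension of $K\Theta$ and at most its squared diameter. It can be far smaller than $n$.

c) The algorithms of [1] stop when the maximum risk of the current rule exceeds the current Bayes risk by less than a threshold. With threshold $\epsilon V$, they cannot stop on fewer than $J(\epsilon)$ points.

### A. Description of the Procedure

Let $W_t$ be standard Brownian motion in $\mathbb R^n$, and put $X_t=tK\theta+W_t$ for $0\le t\le1$. Then $X_1$ is the original observation, and $X_t$ is sufficient for the path up to time $t$. For a prior $\tau$, let $\tau_t$ be the posterior given $X_t$.

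*Reduction Procedure:*

1) Initialization: Take a prior $\tau$, a point $\theta_0\in\Theta$, a number $0<s<1$, and an integer $J\ge2$.

2) Localization: Simulate $X_s$ under $\tau$ and form $\tau_s$.

3) Sampling: Draw $\theta_1,\dots,\theta_J$ independently from $\tau_s$.

4) Contraction: Output the uniform prior on the points $\theta_0+\sqrt{1-s}\,(\theta_j-\theta_0)$. These lie in $\Theta$ by convexity.

*Note:* Step 2 is Eldan's stochastic localization [13], in the form given in [14]. Step 3 is the random coding step of channel resolvability [15]. Step 4 compensates for the information revealed in step 2.

### B. Size Theorems

**Theorem 1:** Under assumptions 1)–4), if $0<s<1$, $x\ge1$, and
$$J\ge s^{-D/2}\exp\{C(1+\sqrt D)x\},$$
then $V_J\ge(1-s)(1-e^{-x})V$. In particular,
$$\log J(\epsilon)\le\frac D2\log\frac1\epsilon+C(1+\sqrt D)\log\frac{3+\sqrt D}{\epsilon}.\tag{2.1}$$

The proof uses three lemmas. We may assume $V>0$. We also assume $D>0$, since otherwise $K\theta$ is constant and the assertions involving $D$ below are trivial or unnecessary.

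**Lemma 1:** Let $0<t\le1$.

a) From $X_t$, the vectors $\Lambda\theta$ and $K\theta$ can be estimated with maximum risks at most $V/t$ and $D/t$, respectively.

b) Let $\theta$ have any prior $\tau$, let $\theta'$ be a further draw from $\tau_t$, and put $m_t=E[K\theta\mid X_t]$. Then
$$E\|\Lambda(\theta-\theta')\|^4\le CV^2/t^2,\qquad E\exp\{ct\|K\theta-m_t\|^2/D\}\le2.$$

*Proof:* The point $\tilde\theta=\theta_0+\sqrt t(\theta-\theta_0)$ lies in $\Theta$. The vector $X_t/\sqrt t+(1-\sqrt t)K\theta_0$ has the law of $K\tilde\theta+Z$. Applying a minimax rule to it and undoing the contraction proves a).

For b) we use the majority argument of [16]. Divide $[0,t]$ into $k$ equal intervals. By a), the increments give $k$ estimates of $\Lambda\theta$ that are independent given $\theta$, each with risk at most $kV/t$. Each is farther than $4\sqrt{kV/t}$ from $\Lambda\theta$ with probability at most $1/16$. The probability that at least half are this far is at most $2^k16^{-k/2}=2^{-k}$.

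The same bound holds for $\theta'$, whose joint law with the path equals that of $\theta$. Two strict majorities intersect, so
$$P\{\|\Lambda(\theta-\theta')\|^2>64kV/t\}\le2^{1-k},\qquad k=1,2,\dots.$$
This gives the fourth moment bound. The same argument with $K$ and $D$ gives $E\exp\{ct\|K(\theta-\theta')\|^2/D\}\le2$. Jensen's inequality allows $K\theta'$ to be replaced by its conditional mean $m_t$. □

**Lemma 2:** Let $\theta$ have prior $\tau$, and put $\ell_t=\log\frac{d\tau_t}{d\tau}(\theta)$. For $y>0$,
$$P\Big\{\ell_1-\ell_s>\frac D2\log\frac1s+C_1(1+\sqrt D)y\Big\}\le5e^{-y}.$$

*Proof:* We have
$$\ell_t=-\log\int\exp\{\langle K(u-\theta),W_t\rangle-t\|K(u-\theta)\|^2/2\}\,d\tau(u).$$
For fixed $\theta$, this is a function of the standard normal vector $G=W_t/\sqrt t$, with gradient $\sqrt t(K\theta-m_t)$. The Maurey–Pisier inequality [17] states that, for smooth Lipschitz $f$ and real $\lambda$,
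$$Ee^{\lambda(f(G)-Ef(G))}\le Ee^{\pi^2\lambda^2\|\nabla f(G)\|^2/8}.$$
Apply it with $\lambda=\pm c/\sqrt D$, average over $\theta$, and use Lemma 1b). For either sign,
$$P\{\pm(\ell_t-E[\ell_t\mid\theta])>C\sqrt D\,y\}\le2e^{-y}.\tag{2.2}$$

It remains to control $g(\theta)=E[\ell_1-\ell_s\mid\theta]$. Let $S\subset\Theta$ have $\tau(S)>0$. Write $Q_t$ and $Q_t^S$ for the laws of $X_t$ under $\tau$ and $\tau(\cdot\mid S)$. Let $I_S(t)$ be the mutual information of $\theta$ and $X_t$ under the latter prior. Then
$$E[\ell_t\mid\theta\in S]=I_S(t)+\mathrm{KL}(Q_t^S\|Q_t),$$
and the divergence lies between $0$ and $\log(1/\tau(S))$.

By [18], $I_S'(t)$ is half the Bayes risk for estimating $K\theta$ from $X_t$. By Lemma 1a), it is at most $D/(2t)$. Hence
$$E[g(\theta)\mid\theta\in S]\le\frac D2\log\frac1s+\log\frac1{\tau(S)}.$$
It follows that the set $\{g>\frac D2\log\frac1s+y\}$ has prior probability at most $e^{-y}$. Combine this with (2.2) at $t=s$ and $t=1$. □

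**Lemma 3:** Consider any experiment on $\Theta$ with positive densities $f_\theta$ and the loss in 2). For a prior $\pi$, put $\omega(\theta,y)=f_\theta(y)/f_\pi(y)$, where $f_\pi$ is the marginal density. Let $\pi_J$ be the empirical distribution of $J\ge2$ independent draws from $\pi$. Then
$$E\,r(\pi_J)\ge r(\pi)-E\big[\|\Lambda(\theta-\theta')\|^2\min\{1,\omega(\theta,Y)/J\}\big],$$
where $Y$ has density $f_\pi$ and $\theta,\theta'$ are independent posterior draws given $Y$.

*Proof:* Write $\omega_j=\omega(\theta_j,y)$. A variance is half the mean squared difference of two independent copies, so
$$E\,r(\pi_J)=\frac{J-1}2\int E\left[\|\Lambda(\theta_1-\theta_2)\|^2\frac{\omega_1\omega_2}{\omega_1+\dots+\omega_J}\right]f_\pi(y)\,dy.$$
Each $\omega_j$ has mean one. By Jensen's inequality, replacing $\omega_3+\dots+\omega_J$ by $J-2$ cannot increase the right side. The factor $\omega_1\omega_2$ turns prior draws into posterior draws. Thus, with $S=\omega(\theta,Y)+\omega(\theta',Y)$,
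$$E\,r(\pi_J)\ge\frac12E\left[\|\Lambda(\theta-\theta')\|^2\frac{J-1}{J-2+S}\right].$$
The last fraction is at least $1-\min\{1,S/J\}$. The claim follows from $r(\pi)=\frac12E\|\Lambda(\theta-\theta')\|^2$, the subadditivity of $\min\{1,\cdot\}$, and symmetry. □

*Proof of Theorem 1:* Run the procedure with a least favorable $\tau$. Given $X_s$, apply Lemma 3 to the prior $\tau_s$ and the observation $X_1-X_s$. Here $\omega=e^{\ell_1-\ell_s}$, the posterior is $\tau_1$, and the Bayes risk of $\tau_s$ averages to $V$.

This observation is equivalent to $\sqrt{1-s}\,K\theta+Z$. Step 4 therefore turns it into the original experiment and multiplies the loss by $1-s$. Consequently
$$V_J\ge(1-s)\Big(V-E\big[\|\Lambda(\theta-\theta')\|^2\min\{1,e^{\ell_1-\ell_s}/J\}\big]\Big).$$
Suppose that $\log J\ge\frac D2\log\frac1s+C_1(1+\sqrt D)y+y$. By the Cauchy–Schwarz inequality and Lemmas 1 and 2, the expectation is at most $CV(5e^{-y}+e^{-2y})^{1/2}$. This is at most $Ve^{-x}$ when $y$ is a sufficiently large absolute multiple of $x$, which proves the first assertion.

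For (2.1), take $s=\epsilon(2+\sqrt D)/(3+\sqrt D)$ and $e^{-x}=\epsilon/(3+\sqrt D)$. Then $s+e^{-x}=\epsilon$ and $\frac D2\log(\epsilon/s)\le\sqrt D/2$. □

Classical information inequalities give a matching converse.

**Theorem 2:** For an integer $d\ge1$, let $J^*(d,\epsilon)$ be the supremum of $J(\epsilon)$ over all problems satisfying 1)–4) with $D\le d$. Then
$$\frac d2\log\frac1\epsilon\le\log J^*(d,\epsilon)\le\frac d2\log\frac1\epsilon+C\sqrt d\log\frac{2d}\epsilon.$$

*Proof:* The upper bound follows from (2.1). For the lower bound take $\Lambda=K$, and let $\tau$ have at most $J$ atoms. The trace of the Fisher information of $X$ is $n-r(\tau)$ by Brown's identity [19]. The entropy power of $X$ is $e^{2I(\theta;X)/n}\le J^{2/n}$. Stam's inequality [20] says that the product of these two quantities is at least $n$. Hence
$$V_J\le n(1-J^{-2/n})\le2\log J.\tag{2.3}$$
Now let $n=d$, let $K$ be the identity, and let $\Theta$ be a ball whose radius tends to infinity. Then $V=D$ increases to $d$, and (2.3) gives $J^*(d,\epsilon)\ge\epsilon^{-d/2}$. □

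## III. An Exponential Lower Bound for a Single Linear Functional

In Theorem 2 the whole mean is estimated, so a large parameter set is not surprising. We now show that one real number can require a parameter set of the same exponential order. A *linear optimization oracle* for $\Theta$ takes a vector $z$ and returns a maximizer of $\langle z,\theta\rangle$ over $\Theta$.

**Theorem 3:** There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.

a) There is a problem satisfying 1)–4), with $\Theta\subset[-2,2]^{n+1}$, real-valued $\Lambda\theta$, and $1/2\le V\le1$, for which
$$V_J\le(1-c)V\qquad\text{whenever }J\le e^{cn}.$$

b) Suppose a randomized algorithm is given $K$, a real-valued $\Lambda$, and a linear optimization oracle for a compact convex $\Theta\subset[-2,2]^{n+1}$. If on every such input it returns $V$ to relative error $c$ with probability at least $2/3$, then it makes more than $e^{cn}$ oracle calls in the worst case.

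### A. Description of the Problem

We start from a two-point problem and replace one of the points by many points on a short curved arc. Averaging these points lowers the risk slightly. Each is attached to a codeword, and a chain of codes of growing size is shared alternately by the two sides.

Uniformly chosen codewords on the two sides are almost indistinguishable. However, the statistician can measure how much the codewords have been averaged. A nearly least favorable prior must therefore use almost unaveraged codewords along the whole chain. At the far end, any small collection of such words can be decoded.

*1) The Arc:* Put $\alpha=1/100$ and $\delta_0(y)=\tanh(\alpha y)$. This is the Bayes rule for a random sign observed with amplitude $\alpha$ (compare [21]). For scalar standard normal $Z$, define
$$H(b,p)=E\big(b-\delta_0(p+Z)\big)^2,\qquad v=H(1,\alpha)=H(-1,-\alpha).$$

**Lemma 4:** We have $0.9\le v\le1$. On some interval $I=[\alpha-\rho_0,\alpha+\rho_0]$, with $0<\rho_0\le\alpha$, there is a smooth function $g$ satisfying
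$$g(\alpha)=1,\qquad |g-1|\le0.01,\qquad H(g(p),p)=v.$$
If $\mu$ is a distribution on $I$, $0\le\lambda\le1$, and
$$(b,p)=\lambda\int(g(q),q)\,d\mu(q)+(1-\lambda)(-1,-\alpha),$$
then
$$H(b,p)\le v-c_0\big[\lambda(1-\lambda)+\lambda\operatorname{Var}\mu\big].\tag{3.1}$$

The proof is in the Appendix.

*2) The Codes:* Let $L\ge2$ be even. Let $d$ be a large integer, to be fixed independently of $L$. Until $d$ is fixed, no constant depends on $d$ or $L$. Put $d_k=2^kd$ for $0\le k\le L$. For $1\le k\le L$, put
$$\beta_k=\frac1{1000\min\{k,L+1-k\}^2},\qquad m_k=\frac{8d_k}{\beta_k^2},\qquad\gamma_k=\frac{\beta_k^2}{256},\qquad a_k=\gamma_k^{16}.$$
Then $3\sum\beta_k\le0.01$ and $\sum m_k\le Cd_L$, and $a_L$ is an absolute constant.

There are $L$ *blocks* of coordinates, block $k$ having length $m_k$. For a coordinate $j$ in block $k$, write $\gamma(j)=\gamma_k$ and $a(j)=a_k$.

There are $L+1$ *codes*, numbered $0,\dots,L$. Code $k$ occupies blocks $k$ and $k+1$, insofar as these exist. Each block is thus occupied by one even and one odd code.

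For each code $k$ and each of its coordinates $j$, independently draw uniform $G_{kj}\in\mathbb F_2^{d_k}$ and $h_{kj}\in\mathbb F_2$. A message $u\in\mathbb F_2^{d_k}$ receives the entries $(-1)^{G_{kj}\cdot u+h_{kj}}$. The part lying in one block is called a *word*. Put
$$\Gamma_k=\sum_S\prod_{j\in S}\gamma(j),$$
where $S$ runs over the nonempty sets of coordinates of code $k$ for which $\sum_{j\in S}G_{kj}$ is zero or a unit vector.

**Lemma 5:** For large $d$, the following hold with probability at least $0.99$.

a) In every block $k$, any two words $\sigma,\sigma'$ with different codes or messages satisfy $|\langle\sigma,\sigma'\rangle|\le\beta_km_k$.

b) $\Gamma_k\le2^{-d_k/2}$ for all $k$.

*Proof:* Block $k$ has at most $2^{d_k+1}$ words, and they are uniform and pairwise independent. By Hoeffding's inequality, a) fails there with probability at most $4^{d_k+1}e^{-4d_k}$.

For nonempty $S$, the vector $\sum_{j\in S}G_{kj}$ is uniform. The sum of $\gamma(j)$ over code $k$ is at most $3d_k/32$. Hence
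$$E\Gamma_k\le(d_k+1)2^{-d_k}e^{3d_k/32}.$$
By Markov's inequality, b) fails for this code with probability at most $(d_k+1)2^{-d_k/3}$. The sum of all these bounds tends to zero as $d\to\infty$, uniformly in $L$. □

Codes satisfying a) and b) will be called *good*.

*3) The Parameter Space:* A parameter is $\theta=(b,p,x_1,\dots,x_L)$, with $x_k\in[-1,1]^{m_k}$. We set
$$K\theta=(p,a_1x_1,\dots,a_Lx_L),\qquad\Lambda\theta=b.$$
For a message $u$ of code 0, define
$$z_u=\sum_{i=1}^d2^{-i}(-1)^{u_i},\qquad p_u=\alpha+4^{-d}z_u.$$
For large $d$, the points $p_u$ lie in $I$. They are at least $2\cdot2^{-3d}$ apart.

Let $e_k(u)$ be the vector that carries the words of message $u$ in the blocks of code $k$ and is zero elsewhere, with two exceptions. The vector $e_0(u)$ has $(b,p)=(g(p_u),p_u)$, and $e_1(u)$ has $(b,p)=(-1,-\alpha)$. Let $B$ consist of the vectors supported on block $L$ with
$$\|x_L\|_\infty\le1,\qquad\|x_L\|\le\beta_L\sqrt{m_L}.$$
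For $k<L$, let $\mathcal C_k$ be the convex hull of the vectors $e_k(u)$. Let $\mathcal C_L$ be the convex hull of $B$ and the vectors $e_L(u)$. Using Minkowski sums, define
$$\Theta=\operatorname{conv}\Big(\sum_{k\text{ even}}\mathcal C_k\ \cup\ \sum_{k\text{ odd}}\mathcal C_k\Big).$$
Let $\Theta^\circ\subset\Theta$ be obtained by replacing $\mathcal C_L$ by $B$.

### B. Risk Bounds

In Lemmas 6–8, the codes are good and $d$ is large. The rule $\delta_0$, applied to the first coordinate of $X$, has risk $H(b,p)$. By (3.1), this is at most $v$ on $\Theta$.

**Lemma 6:** The minimax risk of $\Theta$ is at least $v-C_2 2^{-8d}$.

*Proof:* Choose independent uniform messages $u_k$. Let $\tau$ be the prior under which $\theta$ equals $\sum_{k\text{ even}}e_k(u_k)$ or $\sum_{k\text{ odd}}e_k(u_k)$, each with probability $1/2$. The rule $\delta_0$ has risk $v$ at every atom. We show that it is almost Bayes.

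Let $Q$ be the law of the block observations when all entries are independent uniform signs. A sign vector $\sigma$ has likelihood ratio $\prod_j(1+\sigma_j\xi_j)$ with respect to $Q$, where $\xi_j=\tanh(a(j)X_j)$. Under $Q$, the $\xi_j$ are independent and centered. Since $\xi_j$ is the posterior mean of a sign,
$$E\xi_j^2=E\tanh\big(a(j)^2+a(j)Z\big)\le a(j)^2=\gamma(j)^{32}.$$

Let $f_{k,u}$ be the likelihood ratio of message $u$ on the blocks of code $k$. Expand the product and average over $u$. Only sets $S$ with $\sum_{j\in S}G_{kj}=0$ survive, with coefficients $\pm1$. If the average is weighted by $(-1)^{u_i}$, only sets whose sum is the $i$th unit vector survive. Orthogonality in $L^2(Q)$ gives
$$\|E_uf_{k,u}-1\|_2\le\Gamma_k^{16}\le2^{-8d_k},\qquad\|E_u(-1)^{u_i}f_{0,u}\|_2\le2^{-8d}.$$

Let $F_+$ and $F_-$ be the densities, with respect to $Q$, of all block observations in the even and odd cases. Let $F_u$ be the density in the even case given $u_0=u$, and put $F_*=E_uz_uF_u$. Codes of equal parity occupy disjoint blocks. Therefore
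$$\|F_+-F_-\|_1+\|F_*\|_1\le C2^{-8d},\qquad|F_*|\le F_+.\tag{3.2}$$

Let $y$ be the first coordinate of $X$ and $\varphi$ the standard normal density. Put $\psi(p,y)=(g(p)-\delta_0(y))\varphi(y-p)$, and note that $\psi(\alpha,y)=(1+\delta_0(y))\varphi(y+\alpha)$. The excess risk of $\delta_0$ over the posterior mean is
$$v-r(\tau)=\iint\frac{M^2}{f}\,dy\,dQ,$$
where
$$2M=E_u\psi(p_u,y)F_u-\psi(\alpha,y)F_-,\qquad2f=E_u\varphi(y-p_u)F_u+\varphi(y+\alpha)F_-.$$
The function $\psi$ and its first two derivatives in $p$ are bounded in absolute value by $C(1+y^2)e^{|y|}\varphi(y)$. Taylor's formula at $p=\alpha$ yields
$$|M|\le C(1+y^2)e^{|y|}\varphi(y)\big(|F_+-F_-|+|F_*|+2^{-4d}F_+\big).$$
Also $f\ge ce^{-|y|}\varphi(y)(F_++F_-)$. Integrating first in $y$ and using $|F_*|\le F_+$, we obtain
$$v-r(\tau)\le C\big(\|F_+-F_-\|_1+\|F_*\|_1+2^{-8d}\big).$$
Now apply (3.2). □

For each $\theta\in\Theta$, fix a representation
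$$\theta=\lambda\sum_{k\text{ even}}\theta^{(k)}+(1-\lambda)\sum_{k\text{ odd}}\theta^{(k)},\qquad\theta^{(k)}\in\mathcal C_k.$$
Write each $\theta^{(k)}$ as a convex combination of the $e_k(u)$, together with one point of $B$ when $k=L$. Let $w_k$ be the largest coefficient of an $e_k(u)$ in the resulting expression for $\theta$, including the factor $\lambda$ or $1-\lambda$. For $\theta\in\Theta^\circ$, choose a representation with $w_L=0$.

The next lemma uses the polynomial method for estimating an $\ell_1$ norm [22], [23].

**Lemma 7:** There are statistics $U_1,\dots,U_L$ such that, for every $\theta\in\Theta$, with probability at least $0.99$,
$$\big|U_k-\max\{w_{k-1},w_k,0.8\}\big|\le3\beta_k\qquad\text{for all }k.$$

*Proof:* Fix a block and drop its index. Put $l=\lceil25\log(1/\beta)\rceil$ and
$$P(t)=t^2\sum_{i<l}\binom{2i}{i}4^{-i}(1-t^2)^i.$$
On $[-1,1]$ the full series equals $|t|$, so $0\le|t|-P(t)\le(1-t^2)^l$. The error is at most $\beta$ when $|t|\ge0.2$. Let $T=m^{-1}\sum_jP(x_j)$.

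The vector $x$ is a convex combination of words and possibly a point of $B$. The largest weight of a word is $w=\max\{w_{k-1},w_k\}$.

Suppose $w\ge0.6$, and let $\sigma$ be that word. Then $\sigma_jx_j\ge2w-1\ge0.2$ for every $j$, so $\sum_j|x_j|=\langle\sigma,x\rangle$. Lemma 5a) and the definition of $B$ give $|T-w|\le2\beta$.

If $w<0.6$, the same inner product bounds give $\|x\|^2/m\le w+\beta\le0.64$, so $T\le0.8$. In both cases,
$$|\max\{T,0.8\}-\max\{w,0.8\}|\le2\beta.$$

Let $\mathrm{He}_i$ be the monic Hermite polynomials. The identity
$$\mathrm{He}_i(t+Z)=\sum_j\binom ijt^{i-j}\mathrm{He}_j(Z)$$
shows that this variable has mean $t^i$ and, for $|t|\le1$, root mean square at most $2^i\sqrt{i!}$. Replace each power $x_j^i$ in $T$ by $a^{-i}\mathrm{He}_i(X_j)$. The result $\hat T$ is unbiased for $T$.

The polynomial $P$ has degree $2l$, and the absolute values of its coefficients sum to at most $2^l$. Hence
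$$\operatorname{Var}\hat T\le m^{-1}(16l/a^2)^{2l}\le m^{-1}\exp\{C\log^2(1/\beta)\}.$$
By Chebyshev's inequality, the probability that $|\hat T_k-T_k|>\beta_k$ for some $k$ is at most
$$\sum_{k\ge1}\frac{\exp\{C\log^2(1000k^2)\}}{8d\,2^k}.$$
The series converges, and it is at most $0.01$ for large $d$. Take $U_k=\max\{\hat T_k,0.8\}$. □

**Lemma 8:** Let $F=\Theta^\circ$, or let $F\subset\Theta$ be finite with $\log|F|\le a_L^2m_L/20$. Then the minimax risk of $F$ is at most $v-c_2 2^{-6d}$.

*Proof:* Call a parameter *positive* if $w_0\ge0.99$ and *negative* if $\lambda\le0.01$. For such parameters, $b$ is within $0.04$ of $1$ or $-1$, respectively.

Suppose first that $\theta$ is of neither kind. Let $\mu$ be the distribution of $p_u$ in $\theta^{(0)}$, and let $\mu_*$ be its largest atom, so that $w_0=\lambda\mu_*$. The spacing of the $p_u$ gives $\operatorname{Var}\mu\ge2^{-6d}(1-\mu_*)$. Moreover,
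$$\lambda(1-\lambda)+\lambda(1-\mu_*)\ge\lambda(1-w_0)\ge10^{-4}.$$
Thus (3.1) gives
$$H(b,p)\le v-\eta,\qquad\eta=10^{-4}c_0 2^{-6d}.\tag{3.3}$$

We next construct a test between the positive and negative points of $F$. Put $S=\sum_{k=1}^L(-1)^{k+1}U_k$, and work on the event of Lemma 7.

For a negative point, $w_k\le0.01$ for every even $k$. The two blocks of each odd code cancel, so $|S|\le0.01$.

For a positive point, $w_k\le0.01$ for every odd $k$. The two blocks of each even code other than $0$ and $L$ cancel, so
$$S\ge w_0-\max\{w_L,0.8\}-0.01.$$
Hence $S\ge0.08$ for positive points with $w_L\le0.9$. If $F=\Theta^\circ$, these are all the positive points.

Let $F'$ be the set of positive points of $F$ with $w_L>0.9$. Each has a word $\sigma$ of code $L$ with $\langle\sigma,x_L\rangle\ge(0.9-\beta_L)m_L$. For every negative point, the inner product with the same word is at most $(0.01+\beta_L)m_L$. Their observation means in block $L$ are therefore at least $0.8a_L\sqrt{m_L}$ apart.

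If $F'$ is nonempty, classify block $L$ by the nearest mean among $F'$ and the negative points of $F$. At any of these points, the probability of choosing the wrong class is at most
$$|F|\exp\{-0.08a_L^2m_L\}\le0.01.$$

Let $\delta_1=1$ if $S>0.05$ or if this classifier selects $F'$, and let $\delta_1=-1$ otherwise. At every positive or negative point of $F$, its sign is wrong with probability at most $0.02$. Its risk is thus at most $1/2$ at those points, and it is at most $5$ everywhere.

Finally, use $\delta_1$ with probability $\eta/10$ and $\delta_0$ otherwise. At positive and negative points the risk is at most $v-\eta/25$. By (3.3), it is at most $v-\eta/2$ at the remaining points. □

*Proof of Theorem 3:* Fix $d$ so large that Lemmas 5–8 hold and
$$C_2 2^{-8d}\le\min\{0.4,\ c_2 2^{-6d}/2\}.$$
For good codes, $1/2\le V\le1$. Moreover, $V$ exceeds the minimax risk of every set in Lemma 8 by at least the absolute constant $\Delta=c_2 2^{-6d}/2$.

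Given a large $n$, choose the largest even $L$ with $1+\sum m_k\le n$, and pad with zero coordinates. Both $d_L$ and $a_L^2m_L$ are then at least a constant multiple of $n$. This proves a).

For b), we hide the words of code $L$ behind $B$, as in oracle lower bounds for the radii of convex bodies [24]. The support function of $B$ is
$$h_B(z)=\min_{z=z'+z''}\big(\|z'\|_1+\beta_L\sqrt{m_L}\,\|z''\|\big).$$
For fixed $z$ and a uniform word $\sigma$, Hoeffding's inequality applied to an optimal $z''$ gives
$$P\{\langle\sigma,z\rangle>h_B(z)\}\le e^{-\beta_L^2m_L/2}=e^{-4d_L}.$$
There are $2^{d_L}$ words in code $L$. Hence a fixed query has the same maximum on $\Theta$ and $\Theta^\circ$, except with probability at most $e^{-3d_L}$ over that code. When the maxima agree, let the oracle for $\Theta$ return the same point as the oracle for $\Theta^\circ$.

Draw all codes at random and run the algorithm on both sets with the same random bits. Its run on $\Theta^\circ$ is independent of code $L$. If it makes at most $e^{d_L}$ calls, the two runs coincide except with probability $e^{-2d_L}$.

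When the codes are good and $c<\Delta/2$, no answer is correct for both sets. The two success probabilities therefore sum to at most $1.01+e^{-2d_L}<4/3$. This proves b). □

## IV. Bayesian Transitivity and Hardest Subproblems

When $K$ and $\Lambda$ are the identity, the Bayes rule is $x+\nabla\log f(x)$, where $f$ is the marginal density. This rule determines the prior, so exact Bayesian transitivity between disjoint finite sets is impossible.

Theorem 1 supplies an approximate form. A minimax rule has average risk at most $V$ under every prior. It is therefore within $\epsilon V$ of being Bayes for a prior whose size is bounded as in (2.1). No moments have to be matched.

When the whole mean is estimated, the bounds also describe each individual convex set.

**Corollary 1:** If $\Lambda=K$ and $V>0$, then for every $J$,
$$V(1-J^{-2/V})-C(1+\sqrt V)\log(3+V)\le V_J\le2\log J.$$
In particular, $V_J\sim2\log J$ whenever $V\to\infty$ and $\sqrt V\log V\ll\log J\ll V$, whatever the shape of the compact convex set.

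*Proof:* The upper bound is (2.3). In Theorem 1, take $x=\log(3+V)$ and put $y=C(1+\sqrt V)x$. If $\log J>y$, choose $s=e^{-2(\log J-y)/V}$. Then $V_J\ge V(1-s)-1$. The lower bound follows because $t\mapsto V(1-e^{-2t/V})$ has slope at most 2 for $t\ge0$. If $\log J\le y$, the lower bound is nonpositive once $C$ is enlarged. □

For linear functionals, the required size changes drastically with the accuracy.

**Corollary 2:** Let $\Lambda\theta$ be real-valued.

a) For each $\epsilon>1/5$, $J(\epsilon)$ is bounded by a function of $\epsilon$ alone.

b) There is $\epsilon_0>0$ such that, for each fixed $\epsilon\le\epsilon_0$, the worst-case value of $\log J(\epsilon)$ has exact order $n$.

c) There is $c'>0$ such that, for large $n$, every compact convex subproblem of dimension at most $c'n$ in Theorem 3a) has minimax risk at most $(1-c')V$.

*Proof:* Part a) follows by applying (2.1) to a segment carrying $4V/5$ [10], since a segment has $D\le1$. Part b) follows from Theorem 3a) and (2.1) with $D\le n$.

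For c), let $c$ be the constant of Theorem 3. If $c'$ is small, (2.1) shows that at most $e^{cn}$ points carry the fraction $1-c/2$ of the risk of the subproblem. That risk is therefore at most $(1-c)V/(1-c/2)\le(1-c/2)V$. □

*Example 1 (A Ball in High Dimension):* Let $K$ be the identity and let $\Theta$ be a ball of radius $R$ in $\mathbb R^n$. Linear shrinkage gives $D\le nR^2/(n+R^2)\le R^2$. For fixed $R$, a number of points polynomial in $1/\epsilon$ and independent of $n$ therefore suffices for every $\Lambda$.

*Example 2 (Convexity Cannot Be Dropped):* Let $K$ and $\Lambda$ be the identity, and let $\Theta$ consist of the $n$ coordinate vectors multiplied by $A$. At $A^2=\log n$, Fano's inequality gives a minimax risk at least $c\log n$ for large $n$. The risk is continuous in $A$ and tends to zero as $A\to\infty$, so some $A\ge\sqrt{\log n}$ gives $V=D=1$. On any $J$ points, the nearest-point rule has risk at most $2A^2Je^{-A^2/4}$. Thus $V_J\to0$ as $n\to\infty$ for every fixed $J$.

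## V. Conclusion

For convex Gaussian problems with squared error, the number of parameters needed to carry the minimax risk is controlled by $D$, and the worst-case leading term of its logarithm is $\frac D2\log\frac1\epsilon$. Estimating only one linear functional removes the dependence on $D$ at coarse accuracy. At sufficiently fine fixed accuracy, exponentially many points and exponentially many oracle calls can still be necessary. The accuracy at which the number of points ceases to be bounded is positive and at most $1/5$. Its value remains unknown.

## Appendix
## Curvature of the Risk in the Two-Point Problem

*Proof of Lemma 4:* Let $T=\tanh(\alpha(\alpha+Z))$. Since $\delta_0$ is the posterior mean of a symmetric sign, $ET=ET^2$ and $ET^3=ET^4$. Put
$$u=E(1-T^2),\qquad w=E(1-T^2)^2.$$
Then $v=u\ge1-\alpha^2(1+\alpha^2)>0.9$. Also $w>u^2$, because $T^2$ is not constant.

Use $\delta_0'=\alpha(1-\delta_0^2)$ and $\delta_0''=-2\alpha^2\delta_0(1-\delta_0^2)$. At $(1,\alpha)$ we obtain
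$$H_b=2u,\quad H_p=-2\alpha w,\quad H_{bb}=2,\quad H_{bp}=-2\alpha u,\quad H_{pp}=2\alpha^2w.$$
In the last equality, the term $4\alpha^2E[T(1-T)(1-T^2)]$ vanishes by the two moment identities.

The implicit function theorem gives the level curve $b=g(p)$, with
$$g'(\alpha)=\frac{\alpha w}u,\qquad g''(\alpha)=-\frac{\alpha^2w}u\Big(\frac w{u^2}-1\Big)<0.$$
Choose $\rho_0\le\alpha$ and $c_0\le1$ so that $|g-1|\le0.01$ and $g''\le-2c_0$ on $I$.

Let $(\bar b,\bar p)=\int(g(q),q)\,d\mu(q)$. Strong concavity gives $\bar b\le g(\bar p)-c_0\operatorname{Var}\mu$. For $b\ge0.99$ and $p\in I$, we have $H_b=2(b-E\delta_0(p+Z))\ge1$. Hence
$$H(\bar b,\bar p)\le v-c_0\operatorname{Var}\mu.\tag{A.1}$$

The segment from $(-1,-\alpha)$ to $(\bar b,\bar p)$ has increments at least $1.99$ in $b$ and at most $3\alpha$ in $p$. On this segment, $H_{bb}=2$, $|H_{bp}|\le2\alpha$, and $|H_{pp}|\le6\alpha^2$. The second derivative of $H$ with respect to $\lambda$ is therefore at least 2. It follows that
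$$H(b,p)\le(1-\lambda)v+\lambda H(\bar b,\bar p)-\lambda(1-\lambda).$$
Together with (A.1), this proves (3.1). □
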